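\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\algo}{\texttt{ReSP}}
\DeclareMathOperator{\supp}{supp}

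\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sketch Reuse Identifies the Support under RIP with $O(\sqrt{K\ln N})$ Adjoint Products and Column Access, Optimally for Wide Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy and thresholding methods recover a $K$-sparse vector $\xs$ by alternating one product with $\bA^\top$ and cheap work on a few columns of the $M\times N$ sensing matrix $\bA$. The known bounds on the number of such products needed to identify the support are $O(K)$ and $O(1+\ln\Gamma)$, where $\Gamma=\norm{\xs}_2/x^\star_{\min}$. We give a randomized algorithm that, with high probability, needs only $O(\min\{1+\ln\Gamma,\sqrt{K\ln N},K\})$ products, and that reads $O(K)$ columns per product on average. It requires a restricted isometry constant $\delta_{2K}\le\delta<1/\sqrt2$ and a known noise bound that is a small multiple of $x^\star_{\min}$. The coefficient of $\ln\Gamma$ can be brought arbitrarily close to that of the heavy-ball method on a known support.

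We then prove that all three terms, and this coefficient, are optimal when $N$ is at least a fixed power of $K$ and $M\ge CK\ln N$. The lower bound holds without noise. It covers every randomized algorithm that accesses $\bA$ through matrix-vector products, even if it has unlimited computation and a small power of $N$ free products with $\bA$ itself.
\end{abstract}

\begin{IEEEkeywords}
Support identification; lock-in time; Restricted Isometry Property (RIP); sketching; heavy-ball rate; query lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Let $\by=\bA\xs+\be$, where $\bA\in\R^{M\times N}$, the vector $\xs\ne\bm0$ has a support $S^\star$ of size at most $K$, and $\be$ is noise. The difficult part of recovering $\xs$ is finding $S^\star$, since only a small least squares problem remains afterwards. Under the restricted isometry property (RIP)~\cite{CT}, the support is found by iterative hard thresholding (IHT)~\cite{BD}, momentum IHT~\cite{JX}, CoSaMP~\cite{NT}, subspace pursuit~\cite{DM}, orthogonal matching pursuit~\cite{Zhang} and hard thresholding pursuit~\cite{BFH}. An iteration of any of these methods makes one \emph{adjoint product} $\bA^\top\bu$, which involves all $N$ columns. Its other uses of $\bA$ involve only $O(K)$ columns.

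Mukhopadhyay and Mukherjee~\cite{MM} build on this imbalance. Their method, \texttt{CoSMIHT}, spends cheap work on the current support to tune the momentum. They call the iterations before the support is found the \emph{wandering phase}, and their number the \emph{lock-in time}. After lock-in their tuning aims at Polyak's contraction factor~\cite{Polyak}, which for a restricted isometry constant $\delta$ is
\begin{equation}\label{eq:q}
q=\frac{\delta}{1+\sqrt{1-\delta^2}} .
\end{equation}
For the wandering phase they assume $\delta_{3K}<0.24$, among other conditions, and obtain a factor larger than $3\delta_{3K}$. Their bound on the lock-in time grows with the logarithm of the dynamic range
\[
\Gamma=\norm{\xs}_2/x^\star_{\min},\qquad x^\star_{\min}=\min_{i\in S^\star}|x_i^\star| .
\]
The bounds we know that do not depend on $\Gamma$ are all of order $K$ or larger~\cite{NT,DM,Zhang,BFH}.

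This leaves a basic question open: \emph{how short can the wandering phase be made by any use of cheap work on a few columns?} Order $K$ may look unavoidable. When the entries of $\xs$ decay quickly, each residual exposes only the largest entry that is still missing.

The observation behind this paper is that such signals are easy for another reason. If only $k$ entries matter at the current scale, a random sketch of $\bA$ with about $k\ln N$ rows locates them, and one sketch serves all such scales. There are only $O(K/k)$ other scales, and each costs a constant number of products. Balancing $k\ln N$ against $K/k$ gives $\sqrt{K\ln N}$. We call the resulting algorithm \algo\ (Reused Sketch Pursuit).

Our contributions are the following. Throughout, $\delta_{2K}\le\delta<1/\sqrt2$, which is the sharp range for basis pursuit~\cite{CZ}. The number $\varepsilon\in(0,1)$ is arbitrary, and constants depend on $\delta$ and $\varepsilon$.
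\begin{enumerate}[label=(\roman*)]
\item \textbf{Square-root lock-in time.} Given a noise bound that is a small multiple of $x^\star_{\min}$, \algo\ always returns $S^\star$. With probability at least $1-1/N$ it makes $O(\min\{\sqrt{K\ln N},K\})$ adjoint products, whatever the dynamic range (Theorem~\ref{thm:upper}).
\item \textbf{Heavy-ball rate while wandering.} On the same event it makes at most $(1+\varepsilon)\ln\Gamma/\ln(1/q)+O(1)$ adjoint products.
\item \textbf{Matching lower bound.} Let $N\ge(K^2+B)^{12}$ and $M\ge CK\ln N$. Among randomized algorithms with $B$ free products $\bA\bv$, the minimum of these bounds cannot be improved beyond constant factors in (i), or beyond replacing $1+\varepsilon$ by $1-\varepsilon$ and changing the additive constant in (ii) (Theorem~\ref{thm:lower}).
\item \textbf{Need for randomization.} A deterministic algorithm that reads $B$ columns needs $K$ adjoint products in the worst case, if $M\ge B+CK\ln N$ and $N\ge B+2K$ (Proposition~\ref{prop:det}).
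\end{enumerate}

Several ingredients come from earlier work. Needell and Tropp~\cite{NT} count iterations by grouping the signal into dyadic bands. Our two subroutines are variants of generalized orthogonal matching pursuit~\cite{WKS} and of fully corrective greedy selection~\cite{SSZ}. Drori and Taylor~\cite{DT} derive accelerated rates from the orthogonality of successive gradients. The sketch is an ordinary subspace embedding~\cite{Sarlos}. Approximate correlations have been used to lower the cost of each greedy step~\cite{RKR,SBA}, whereas we use them to remove products altogether. The lower bound starts from the classical tridiagonal hard instance~\cite{Nem}. It uses Gaussian conditioning~\cite{BM} and second-moment calculations, as in sparse detection~\cite{ITV} and in query bounds for principal components~\cite{SER}. What we add is the reuse of one small sketch across all scales, and a way to hide the tridiagonal instance from random probes.

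\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model and records two lemmas. Section~\ref{sec:algo} describes \algo. Section~\ref{sec:theory} proves the upper and lower bounds and discusses arithmetic cost. The supporting proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, and $\bx_F$, $\bA_F$ for restrictions to an index set $F$. The projectors onto the range of $\bA_F$ and onto its complement are $\bP_F$ and $\bP_F^\perp$. The map $\HK$ retains $K$ entries of largest magnitude. We put
\[
R(\bx)=\norm{\by-\bA\bx},\qquad L(s)=\{i:|x^\star_i|\ge s\}\quad(s>0).
\]
The constants $c,C$ and those implied by $O(\cdot)$ depend only on $\delta$ and $\varepsilon$.

\paragraph*{Cost model}
An algorithm is given $\by$ and computes exactly. It accesses $\bA$ through adjoint products $\bu\mapsto\bA^\top\bu$ and forward products $\bv\mapsto\bA\bv$. Reading a column is a special forward product. The lock-in time of the algorithm is the number $T$ of adjoint products made before it returns $S^\star$.

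\begin{assumption}\label{ass}
We have $N\ge2K$ and, for a known $\delta\in(0,1/\sqrt2)$,
\[
(1-\delta)\norm{\bh}^2\le\norm{\bA\bh}^2\le(1+\delta)\norm{\bh}^2
\]
for all $2K$-sparse $\bh$. A bound $\nu\ge\norm{\be}$ is known, and $\nu=0$ is allowed.
\end{assumption}

From \eqref{eq:q} we get $q<\sqrt2-1$ and $1\pm\delta=(1\pm q)^2/(1+q^2)$. We often use the cruder bounds $\frac12\norm{\bh}\le\norm{\bA\bh}\le2\norm{\bh}$. For $K$-sparse $\bx$ with $R(\bx)\ge\nu$, and for arbitrary $\bz$, they give
\begin{align}
\norm{\bx-\xs}&\le2(R(\bx)+\nu)\le4R(\bx),\label{eq:err}\\
R(\HK(\bz))&\le4\norm{\bz-\xs}+\nu.\label{eq:prune}
\end{align}

\begin{lemma}[after Cai and Zhang~\cite{CZ}]\label{lem:cone}
There is $\tau=\tau(\delta)\ge1$ such that, for all $\bz$ and with $\bh=\bz-\xs$,
\[
\norm{\bh}\le\tau\left(\norm{\bA\bh}+\frac{(\norm{\bz}_1-\norm{\xs}_1)_+}{\sqrt K}\right).
\]
\end{lemma}
Appendix~\ref{app:cone} gives their argument in the form needed here.

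\begin{lemma}[consequence of {\cite[Theorem II.13]{DS}}]\label{lem:embed}
Let $\bQ$ have $m$ rows and i.i.d.\ $\mathcal N(0,1/m)$ entries. Fix a subspace of dimension at most $d$ and $\eta\in(0,1)$, and let $m\ge36d/\eta^2$. With probability at least $1-2e^{-\eta^2m/72}$, all $\bu,\bv$ in the subspace satisfy
$|\langle\bQ\bu,\bQ\bv\rangle-\langle\bu,\bv\rangle|\le\eta\norm{\bu}\norm{\bv}$.
\end{lemma}

\section{Proposed Algorithm}\label{sec:algo}

\begin{algorithm}[t]
\caption{\texttt{PURSUE}$(\bx,k,\cG)$}\label{alg:pursue}
\begin{algorithmic}[1]
\State $F_0=\{i:|x_i|\ge8R(\bx)/\sqrt k\}$
\For{$t=0,\dots,J-1$}
\State $\widetilde\bg_t=\cG(\bP^\perp_{F_t}\by)$
\State $I_t=$ the $k\Lambda^{J+1-t}$ indices outside $F_t$ where $|\widetilde\bg_t|$ is largest
\State $F_{t+1}=F_t\cup I_t$
\EndFor
\State $\bz=$ least squares fit of $\by$ supported on $F_J$
\State \textbf{Return} $\HK(\bz)$
\end{algorithmic}
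\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{HALVE}$(\bx)$}\label{alg:halve}
\begin{algorithmic}[1]
\State $\lambda=\alpha R(\bx)/\sqrt K$, \ $\Psi(\bz)=\frac12R(\bz)^2+\lambda\norm{\bz}_1$
\State $W=\supp(\bx)$, \ $\bz=$ a minimizer of $\Psi$ on $W$
\For{$t=1,\dots,J'$}
\State Add to $W$ the $K$ indices where $|\bA^\top(\by-\bA\bz)|$ is largest
\State $\bz=$ a minimizer of $\Psi$ on $W$
\EndFor
\State \textbf{Return} $\HK(\bz)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\algo: Reused Sketch Pursuit}\label{alg:main}
\begin{algorithmic}[1]
\Require $\by$, access to $\bA$, and $K,\delta,\nu,\varepsilon$
\State \textbf{Initialize:} $\bx=\bm0$, $k=k_1$, $\cG(\br)=\bA^\top\br$
\While{$R(\bx)>C_0\nu$}
\If{no sketch exists and at least $T_0$ adjoint products have been made}
\State Draw $\bQ\in\R^{m\times M}$ as in Lemma~\ref{lem:embed}
\State Store $\bm\Phi=\bQ\bA$ \Comment{$m$ adjoint products}
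\State $k=k_2$, \ $\cG(\br)=\bm\Phi^\top\bQ\br$
\EndIf
\State $\bx'=\texttt{PURSUE}(\bx,k,\cG)$
\If{$R(\bx')\le\rho R(\bx)$}
\State $\bx\gets\bx'$
\Else
\State $\bx\gets\texttt{HALVE}(\bx)$
\EndIf
\EndWhile
\State \textbf{Output:} $\{i:|x_i|>4C_0\nu\}$
\end{algorithmic}
\end{algorithm}

\algo\ (Algorithm~\ref{alg:main}) proceeds in \emph{stages}, one for each pass through its loop. A stage first calls \texttt{PURSUE}. This routine keeps the large entries of the iterate and adds batches of indices of rapidly decreasing size, ranked by a correlation map $\cG$. The result is \emph{accepted} if it reduces the residual by the factor $\rho$. Otherwise the stage falls back on \texttt{HALVE}, a working-set method for the Lasso.

The algorithm starts in \emph{exact mode}, where each evaluation of $\cG$ costs an adjoint product. If it has not finished after $T_0$ products, it enters \emph{sketch mode}, where \texttt{PURSUE} costs none.

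The constants are chosen in the following order.
\begin{itemize}
\item Let $\alpha=1/(42\tau^2)$ and $J'=\lceil64/\alpha^2\rceil$.
\item Choose $J$ so large that
\[
\rho:=1200\,q^{J-1}\le\min\{1/2,\ q^{J/(1+\varepsilon/3)}\}.
\]
\item Let $\Lambda\ge2$ be an integer that is large in terms of $J$ and $q$ (see Appendix~\ref{app:pursue}). Put $D=2\Lambda^{J+1}$ and $C_0=\max\{\sqrt\Lambda,1/\alpha,34/\rho\}$.
\item With $C_1$ from Proposition~\ref{prop:sketch}, put
\begin{align*}
k_1&=\lfloor K/D\rfloor, & k_2&=\lceil\sqrt{K/\ln N}\rceil,\\
m&=\lceil C_1k_2\ln N\rceil, & T_0&=\tfrac3\varepsilon\,(m+2J'K/k_2).
\end{align*}
\end{itemize}
If $K\ge4D^2$, then $1\le k_1,k_2\le K/D$. If $K<4D^2$, we instead take $k=1$, skip the loop in \texttt{PURSUE} (so that $F_J=F_0$), and never draw a sketch.

\section{Theoretical Results}\label{sec:theory}

\subsection{Convergence analysis of \algo}

\subsubsection{Analysis of one stage}
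In the next two propositions Assumption~\ref{ass} holds, $\bx$ is $K$-sparse, and $R=R(\bx)>C_0\nu$. We first show that the fallback always works.

\begin{proposition}\label{prop:halve}
The output of \texttt{HALVE}$(\bx)$ has residual at most $R/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:halve}.
\end{proof}

To measure how many entries lie just below a level $s$, put
\[
\phi(s)=\norm{\xs_{L(s)^c}}_1/s .
\]
We call a stage \emph{crowded} if $\phi(12R/\sqrt k)>k$.

\begin{proposition}\label{prop:pursue}
Let $1\le k\le K/D$, let $\bx'$ be the output of \texttt{PURSUE}$(\bx,k,\cG)$, and let $\br_t=\bP^\perp_{F_t}\by$.
\begin{enumerate}[label=(\alph*)]
\item We always have $R(\bx')\le16\norm{\xs_{L(12R)^c}}+17\nu$. This also holds for the variant used when $K<4D^2$.
\item If the stage is not crowded, every $F_t$ differs from $L(12R/\sqrt k)$ in at most $(D+4)k$ indices.
\item Suppose in addition that, for all $t<J$ and $|V|\le Dk$,
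\begin{equation}\label{eq:acc}
\norm{(\cG(\br_t)-\bA^\top\br_t)_V}\le\norm{\br_t}/\sqrt\Lambda .
\end{equation}
Then $R(\bx')\le\rho R$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pursue}.
\end{proof}

The residuals depend on the sketch through all earlier stages, and the sketch may have far fewer than $K$ rows. Reuse is nevertheless safe, because part (b) confines the relevant residuals to a small family that is fixed in advance.

\begin{proposition}\label{prop:sketch}
If $C_1$ is large enough, then with probability at least $1-1/N$ inequality \eqref{eq:acc} holds in every uncrowded stage of sketch mode.
\end{proposition}
\begin{proof}
There are at most $K+1$ distinct sets $L(s)$. Consider all pairs $(F,V)$ in which $F$ differs from one of them in at most $(D+4)k_2$ indices and $|V|\le Dk_2$. There are at most $(K+1)(N+1)^{(2D+4)k_2}$ such pairs.

For each pair, $\br=\bP_F^\perp\by$ and the columns of $\bA_V$ span a subspace of dimension at most $Dk_2+1$ that does not depend on $\bQ$. By a union bound, Lemma~\ref{lem:embed} holds on all these subspaces with $\eta=1/(2\sqrt\Lambda)$, with the stated probability. On this event
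\[
\norm{\bA_V^\top(\bQ^\top\bQ-\bI)\br}\le2\eta\norm{\br}.
\]
By Proposition~\ref{prop:pursue}(b), these pairs include all those that occur in \eqref{eq:acc}.
\end{proof}

\subsubsection{Lock-in time analysis of \algo}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $x^\star_{\min}>8C_0\nu$. Then \algo\ always terminates and returns $S^\star$. With probability at least $1-1/N$,
\begin{equation}\label{eq:upper}
T\le\min\left\{\frac{(1+\varepsilon)\ln\Gamma}{\ln(1/q)}+C,\ C\sqrt{K\ln N},\ CK\right\}.
\end{equation}
Its only forward products are column reads, and there are $O(KT)=O(K^2)$ of them.
\end{theorem}

\begin{proof}
Let $R_j$ be the residual at the start of stage $j$. Proposition~\ref{prop:halve} and $\rho\le1/2$ give $R_{j+1}\le R_j/2$.

\emph{Number of stages.} If $\bx'$ is accepted, then $R_{j+1}=R(\bx')$. Otherwise $\rho R_{j+1}\le\rho R_j<R(\bx')$. In both cases Proposition~\ref{prop:pursue}(a) gives
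\[
\rho R_{j+1}\le16\norm{\xs_{L(12R_j)^c}}+17\nu .
\]
If stage $j$ is not the last, then $R_{j+1}>34\nu/\rho$, and so
\begin{equation}\label{eq:nonfinal}
(\rho/32)^2\le\sum_{i:\,|x_i^\star|<12R_j}\min\{1,|x_i^\star|^2/R_{j+1}^2\}.
\end{equation}
Sum this over $j$. The residuals at least halve, so each $i\in S^\star$ contributes at most $1+\sum_{l\ge0}\min\{1,144\cdot4^{-l}\}\le6$. Hence there are $O(K)$ stages.

\emph{Correctness.} At termination, $\norm{\bx-\xs}\le2(C_0+1)\nu\le4C_0\nu$. The output is therefore $S^\star$. If $K<4D^2$, we have also shown that $T=O(1)$, and the theorem follows. Assume from now on that $K\ge4D^2$.

\emph{Crowded stages.} Within one mode, the levels $s_j=12R_j/\sqrt k$ at least halve. Each $i\in S^\star$ thus contributes at most $2$ to $\sum_j\phi(s_j)$. So the mode has at most $2K/k$ crowded stages.

\emph{Exact mode.} Here \eqref{eq:acc} is trivial. By Proposition~\ref{prop:pursue}(c), all but $2K/k_1\le4D$ stages are accepted. By \eqref{eq:nonfinal}, every stage except the last has $R_j>x^\star_{\min}/12$, while $R_0\le3\norm{\xs}$. Hence at most $2+\ln(36\Gamma)/\ln(1/\rho)$ stages are accepted. Each of these costs $J$ products. The number $T_1$ of products in this mode therefore satisfies
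\[
T_1\le\min\left\{\frac{(1+\varepsilon/3)\ln\Gamma}{\ln(1/q)}+C,\ T_0+C,\ CK\right\}.
\]

\emph{Sketch mode.} If this mode is entered, then $T_1\ge T_0$. On the event of Proposition~\ref{prop:sketch}, only crowded stages call \texttt{HALVE}. The mode then costs at most
\[
m+2J'K/k_2=\varepsilon T_0/3\le\varepsilon T_1/3
\]
products. Thus $T\le(1+\varepsilon/3)T_1$. If $K\ge\ln N$, then $T_0=O(\sqrt{K\ln N})$. Otherwise $K\le\sqrt{K\ln N}$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this proves \eqref{eq:upper}.

\emph{Columns.} Each adjoint product inside a subroutine leads to at most $K$ new columns. In sketch mode, the $O(K)$ calls of \texttt{PURSUE} read $O(Kk_2)=O(Km)$ more. The total is $O(KT)$. Finally, $T=O(K)$ on every run, because there are $O(K)$ stages and a sketch is drawn only when $m\le T_1$.
\end{proof}

\subsection{Lower bounds on the lock-in time}

\subsubsection{Randomized algorithms}

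\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1/\sqrt2)$ and $\varepsilon\in(0,1)$. There are $c,C>0$ with the following property. Let $N\ge(K^2+B)^{12}$, $M\ge CK\ln N$ and $\Gamma_0\ge1$. Consider a randomized algorithm that makes at most $T$ adjoint products and $B$ forward products, with arbitrary adaptively chosen vectors. Suppose it returns $S^\star$ with probability at least $1/2$ on every noiseless instance with $|S^\star|\le K$, $\delta_{2K}\le\delta$ and $\Gamma\le\Gamma_0$. Then
\begin{equation}\label{eq:lower}
T\ge\min\left\{\frac{(1-\varepsilon)\ln\Gamma_0}{\ln(1/q)},\ c\sqrt{K\ln N},\ cK\right\}-C .
\end{equation}
\end{theorem}

\begin{remark}
\algo\ has $B=O(K^2)$. So for large $K$, $N\ge K^{25}$ and $M\ge CK\ln N$, the two theorems determine the optimal lock-in time up to constants. In the first regime they also determine its leading coefficient up to $1\pm\varepsilon$. We have not optimized the exponent of $K$.
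\end{remark}

We first describe the hard instance. Let $n$ be the integer part of the minimum in \eqref{eq:lower}. We may assume that $n$ exceeds any given constant, since otherwise the claim is trivial. Zero rows can be appended to $\bA$, so we may also assume $M=O(K\ln N)$. Put
\[
w=N^{1/24},\quad \gamma=q^{1+\varepsilon/2},\quad \kappa=2-(1+\gamma)^2\in(0,1),
\]
\[
C_2=\ln\frac1\gamma+\frac12\ln\frac1\kappa+\frac4\kappa,\qquad k=\left\lceil\frac{2C_2n}{\ln w}\right\rceil .
\]
Then $n\le K\le w$ and $B+K\le w^2$.

There are $n+1$ \emph{levels}. Levels $1,\dots,n$ have $k$ \emph{slots} each, and level $n+1$ has $8n$ slots. For small $c$, the number of slots is at most $48C_2n^2/\ln N+9n\le K$.

Each slot receives $H=\lceil w^4\rceil$ \emph{candidate} indices. The candidates are distinct and are placed uniformly at random in $\{1,\dots,N\}$. One candidate per slot, chosen uniformly, is \emph{true}. Let $S_j$ be the true indices of level $j$. Let $\cC_t$ be the candidates of the levels above $t$, and let $\cR$ be the indices that are not candidates.

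For $j\le n$ let $\bp_j=\bm1/\sqrt k\in\R^k$, and let $\bp_{n+1}$ be uniform on the unit sphere of $\R^{8n}$. Take independent standard Gaussian vectors $\bxi_1,\dots,\bxi_{n+1}\in\R^M$ and matrices $\bm G_j$, and put $\bxi_{n+2}=\bm0$. Define
\[
\bX_{S_j}=(\bxi_j-\gamma\bxi_{j+1})\bp_j^\top+\bm G_j(\bI-\bp_j\bp_j^\top).
\]
All other columns of $\bX$ are independent standard Gaussians. Set
\[
\bA=\bX/\sqrt{M(1+\gamma^2)},\qquad \xs_{S_j}=\gamma^{j-1}\bp_j ,
\]
with $\xs$ zero elsewhere. The sum telescopes, so $\bX\xs=\bxi_1$.

This instance is admissible with probability at least $0.98$, for the following two reasons.
\begin{itemize}
\item Given the indices and $\bp_{n+1}$, the rows of $\bX$ are i.i.d.\ Gaussian, and their covariance has spectrum in $[(1-\gamma)^2,(1+\gamma)^2]$. Since $2\gamma/(1+\gamma^2)<\delta$, Lemma~\ref{lem:embed} and a union bound over supports give $\delta_{2K}\le\delta$ with probability $0.99$.
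\item A coordinate of $\bp_{n+1}$ has magnitude below $s$ with probability at most $s\sqrt{8n}$. So with probability $0.99$,
$\Gamma\le Cn^{3/2}\gamma^{-n}\le q^{-(1+\varepsilon)n}\le\Gamma_0$.
\end{itemize}

The key property is that a few generic probes reveal almost nothing about the deeper levels.

\begin{proposition}\label{prop:hidden}
Let $0\le t\le n$ and $\bZ=[\bxi_{t+1},\bX_{\cC_t}]$, with the candidates listed slot by slot. The first $t$ rows of $\bZ$ are within total variation distance $O(w^{-5/4})+e^{-n/2}$ of a standard Gaussian matrix.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $T\le n$. We rescale so that the algorithm queries $\bX$ and is given $\bxi_1$. By averaging over its random choices, we may assume that it is deterministic and succeeds on the random instance with probability at least $0.49$. We may also assume that it outputs at most $K$ indices and reads those columns before stopping. It then makes at most $w^2$ forward products.

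\emph{Epoch} $t$ is the period in which exactly $t$ adjoint products have been made. Put $\eta=w^{-7}$. A forward query in epoch $t$ raises an \emph{alarm} if the span of the forward queries so far, including this one, contains a vector $\bv$ with
\[
\norm{\bv_{\cC_t}}>\eta\norm{\bv_{\cR}} .
\]
We stop the run at the first alarm, before answering. Let $\mathcal A_t$ be the event that this happens in epoch $t$. A successful run reads a column of level $n+1$, so it raises an alarm. It therefore suffices to show that $\sum_{t\le n}\prob(\mathcal A_t)<0.49$.

Let $\prob_t$ be the law obtained by replacing the true columns of all levels above $t$ by independent standard Gaussians, while still giving the algorithm $\bxi_1$.

\emph{Step 1: $\mathcal A_t$ is unlikely under $\prob_t$.} Condition on $\bX$, $\bxi_1$ and the candidates of levels $1,\dots,t$. This fixes the unstopped run. It leaves $\cC_t$ uniformly distributed among the subsets of its size in $\cC_t\cup\cR$.

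Restrict the span of all forward queries to $\cC_t\cup\cR$, and let $\bm\Pi$ be the projector onto the result. Its trace is at most $w^2$. An alarm in epoch $t$ forces $\sum_{i\in\cC_t}\Pi_{ii}\ge\eta^2/2$. Since $|\cC_0|\le2w^5$ and $|\cR|\ge N/2$, Markov's inequality gives
\begin{equation}\label{eq:null}
\prob_t(\mathcal A_t)\le\frac{8w^7}{N\eta^2}=8w^{-3}.
\end{equation}

\emph{Step 2: forward products can be censored.} Under $\prob$ or $\prob_t$, condition on the candidates, on $\bX_{\cC_0}$ and on $\bxi_1$. The matrix $\bX_\cR$ remains standard Gaussian. Given the answers so far, its part orthogonal to the past queries on both sides is still standard Gaussian. The answers can therefore be generated one at a time, as follows.
\begin{itemize}
\item By linearity, an adjoint query $\bu$ can be taken to be a unit vector orthogonal to the earlier ones. The answer $\bm b$ has $\bm b_{\cC_0}=\bX_{\cC_0}^\top\bu$. The part $\bm b_\cR$ is standard Gaussian conditioned on $\langle\bm b,\bv\rangle=\langle\bu,\bm a\rangle$ for every stored forward query $\bv$ with answer $\bm a$.
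\item For a forward query $\bv$ in epoch $s$, subtract a combination of stored queries so that $\bv_\cR$ is orthogonal to their $\cR$-parts. If $\bv_\cR=\bm0$, then $\bv_{\cC_s}=\bm0$ because there is no alarm, and the answer involves only candidates of levels up to $s$.
\item Otherwise, scale so that $\norm{\bv_\cR}=1$ and store $\bv$. The answer is already determined along the past adjoint queries. On their orthogonal complement it is the projection of $\bX_{\cC_0}\bv_{\cC_0}+\bg$, where $\bg$ is a fresh standard Gaussian vector.
\end{itemize}

The \emph{censored} run omits the term $\bX_{\cC_s}\bv_{\cC_s}$ from the last formula. As there is no alarm, this shifts a Gaussian mean by at most $\eta\norm{\bX_{\cC_0}}_F$. Summing over the forward queries, the total variation distance between the stopped run and its censored version is at most
\begin{equation}\label{eq:censor}
w^2\eta\,\E\norm{\bX_{\cC_0}}_F=O(w^{-2}\sqrt{\ln w}).
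\end{equation}

\emph{Step 3: the censored run cannot distinguish $\prob$ from $\prob_t$.} Condition on the candidates, on $\bxi_1,\dots,\bxi_t$, and on the true indices, the matrices $\bm G_j$ and the other candidate columns of levels up to $t$. All of this is independent of $\bZ$.

For $s\le t$, the censored run needs the candidate columns of level $s$ in full only from epoch $s$ onwards. For $s<t$ they are now known, and for $s=t$ they are known affine functions of $\bxi_{t+1}$. Hence, until the end of epoch $t$, the run uses $\bZ$ only through $\bZ^\top\bu_1,\dots,\bZ^\top\bu_t$ and, afterwards, through $\bxi_{t+1}$.

Given the true indices and $\bp_{n+1}$, the rows of $\bZ$ are i.i.d.\ centered Gaussians. The queries $\bu_s$ are orthonormal, and each depends on $\bZ$ only through earlier answers. By rotation invariance, the $t$ answers have the law of $t$ rows of $\bZ$. The part of $\bxi_{t+1}$ orthogonal to the queries is a fresh standard Gaussian.

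So the censored run through epoch $t$ is a randomized function of $t$ rows of $\bZ$, and the function is the same under $\prob$ and $\prob_t$. Under $\prob_t$ these rows are standard Gaussian. Proposition~\ref{prop:hidden}, together with \eqref{eq:null} and \eqref{eq:censor}, gives
\[
\prob(\mathcal A_t)\le O(w^{-5/4})+e^{-n/2}.
\]
Since $n\le w$, the sum over $t\le n$ is $O(w^{-1/4})+(n+1)e^{-n/2}$. This is below $0.49$ for large $n$.
\end{proof}

\subsubsection{Deterministic algorithms}
The next result shows that no deterministic rule for momentum, step sizes or least squares steps can reach the square-root bound.

\begin{proposition}\label{prop:det}
Let $M\ge B+CK\ln N$ and $N\ge B+2K$. Consider a deterministic algorithm whose only forward products are at most $B$ column reads. If it returns $S^\star$ on every noiseless instance with $|S^\star|\le K$ and $\delta_{2K}\le\delta$, then it makes at least $K$ adjoint products on one of them.
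\end{proposition}
\begin{proof}
Suppose it always stops after at most $K-1$ adjoint products. We fix the columns $\bm a_i$ as the run proceeds. Put $\gamma=\delta/3$ and let $\by=\bxi_1$ be a unit vector. Call a unit vector \emph{new} if it is orthogonal to all adjoint queries and all vectors chosen so far.

When an unfixed column is read, fix it to be a new vector. On receiving the $t$-th adjoint query, choose a new $\bxi_{t+1}$ and an unfixed index $i_t$, and fix $\bm a_{i_t}=\bxi_t-\gamma\bxi_{t+1}$. Answer truthfully on fixed columns and with $0$ on the others. This is consistent with earlier answers, because each column is orthogonal to all queries answered before it is fixed.

Suppose the run ends after $T<K$ products. Choose an unfixed index $i_{T+1}$, outside the output if the output has at most $K$ elements, and set $\bm a_{i_{T+1}}=\bxi_{T+1}$. The queries and chosen vectors span at most $B+2K$ dimensions. By Lemma~\ref{lem:embed}, the remaining columns can be chosen in the orthogonal complement with $\delta_{2K}\le\delta$.

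The Gram matrix is block diagonal, and the block of $i_1,\dots,i_{T+1}$ has spectrum in $[(1-\gamma)^2,(1+\gamma)^2]$. So $\bA$ has $\delta_{2K}\le\delta$. Finally $\by=\sum_{t\le T+1}\gamma^{t-1}\bm a_{i_t}$, so the output is wrong.
\end{proof}

\subsection{Computational Complexity Analysis}
For a dense matrix with $M\le N$, the work of \algo\ has three parts.
\begin{enumerate}
\item The adjoint products cost $O(TMN)$ operations.
\item If a sketch is drawn, it is applied $O(K)$ times at cost $O(mN)$ each. Since $K\le M$ and $m\le T$, this is again $O(TMN)$.
\item There are $O(K)$ least squares and Lasso problems. Each has $O(K)$ columns, so its size does not depend on $N$.
\end{enumerate}
The part of the cost that depends on $N$ is thus $O(MN\sqrt{K\ln N})$ for every dynamic range, compared with $O(MNK)$ for the pursuit methods cited above.

The results have the following limits. The constants are large, and we report no experiments. The square-root term is the smallest in \eqref{eq:upper} only when $\ln\Gamma$ exceeds a multiple of $\sqrt{K\ln N}$, which requires high-precision arithmetic. For smaller $\Gamma$, the conclusion is that the heavy-ball rate can be attained before lock-in and, for wide matrices, cannot be beaten. Theorem~\ref{thm:lower} counts products rather than arithmetic operations, and it does not cover algorithms that read individual entries of $\bA$ throughout the matrix.

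\appendices

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
Let $S$ index the $K$ largest entries of $\bh$. Put $\bu=\bh_S$, $\bv=\bh_{S^c}$ and $a=(\norm{\bz}_1-\norm{\xs}_1)_+/\sqrt K$, and let $b=\norm{\bu}+a$. Since $\xs$ is $K$-sparse, $\norm{\bv}_1-\norm{\bu}_1\le\sqrt Ka$. Hence $\norm{\bv}_1\le\sqrt Kb$ and $\norm{\bv}_\infty\le b/\sqrt K$.

The vertices of the polytope defined by these two inequalities are $K$-sparse. So $\bv$ is an average of $K$-sparse vectors $\bw$, supported off $S$, with $\norm{\bw}\le b$. In particular $\norm{\bv}\le b$. With $\mu=\sqrt2-1$,
\begin{align*}
&4\sqrt2\,\langle\bA\bu,\bA(\bu+\bw)\rangle\\
&\quad=\norm{\bA(\bu/\mu+\bw)}^2-\norm{\bA(\mu\bu-\bw)}^2\\
&\quad\ge(4\sqrt2-6\delta)\norm{\bu}^2-2\delta b^2 .
\end{align*}
Average over $\bw$ and use $\norm{\bA\bu}\le\sqrt2\norm{\bu}$ to get
\[
(4\sqrt2-8\delta)\norm{\bu}^2\le\norm{\bu}\,(8\norm{\bA\bh}+4a)+2a^2 .
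\]
The coefficient on the left is positive. So $\norm{\bu}$ is at most a constant, depending only on $\delta$, times $\norm{\bA\bh}+a$. Finally, $\norm{\bh}\le2\norm{\bu}+a$.

\section{Proof of Proposition~\ref{prop:halve}}\label{app:halve}
Let $\bz$ minimize $\Psi$ on $W$. Put $\bg=\bA^\top(\by-\bA\bz)$, $v_i=(|g_i|-\lambda)_+$ and $\Delta=\Psi(\bz)-\Psi(\xs)$. Let $I$ index the $K$ largest entries of $|\bg|$.

Optimality gives $\langle\bg,\bz\rangle=\lambda\norm{\bz}_1$ and $\bv_W=\bm0$. By convexity, \eqref{eq:err} and $W\supseteq\supp(\bx)$,
\[
\Delta\le\langle\bg,\xs\rangle-\lambda\norm{\xs}_1\le\sum_{i\notin W}v_i|x_i^\star|\le4R\norm{\bv_I}.
\]
Adding $\frac12\operatorname{sign}(g_i)v_i$ to $z_i$ for $i\in I$ lowers $\Psi$ by at least $\norm{\bv_I}^2/4$. So while $\Delta$ stays positive, each round lowers it by at least $\Delta^2/(64R^2)$, and $1/\Delta$ grows by at least $1/(64R^2)$. After $J'$ rounds we have $\Delta\le b^2$, where $b=\alpha R\ge\nu$.

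For the final $\bz$, put $\bh=\bz-\xs$, $s=\norm{\bA\bh}$ and $a=(\norm{\bz}_1-\norm{\xs}_1)/\sqrt K$. Then $a\ge-\norm{\bh}$ and
\[
s^2/2-bs+ba\le\Delta\le b^2 .
\]
If $a\ge0$, this gives $s\le3b$ and $a\le3b/2$. If $a<0$, Lemma~\ref{lem:cone} gives $a\ge-\tau s$, and hence $s\le5\tau b$. In both cases Lemma~\ref{lem:cone} yields $\norm{\bh}\le5\tau^2b$. By \eqref{eq:prune}, the output has residual at most $21\tau^2b=R/2$.

\section{Proof of Proposition~\ref{prop:pursue}}\label{app:pursue}
Put $\theta=4R/\sqrt k$ and $E=\{i:|x_i-x_i^\star|\ge\theta\}$. By \eqref{eq:err}, $|E|\le k$.

\emph{Part (a).} Since $F_0\setminus S^\star\subseteq E$, we have $|F_J\setminus S^\star|\le Dk\le K$. In the variant for small $K$, this set has at most one element. Thus $|F_J\cup S^\star|\le2K$, and the least squares fit $\bz$ satisfies $\norm{\bz-\xs}\le2(\norm{\br_J}+\nu)$. By \eqref{eq:prune},
\begin{equation}\label{eq:out}
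R(\bx')\le8\norm{\br_J}+9\nu .
\end{equation}
Moreover $\norm{\br_J}\le\norm{\br_0}\le2\norm{\xs_{F_0^c}}+\nu$, and $F_0\supseteq L(12R)$ by \eqref{eq:err}. This proves (a).

\emph{Part (b).} Write $L=L(3\theta)$. The stage is not crowded, so $\norm{\xs_{L^c}}_1\le3\theta k$. We have $L\setminus F_0\subseteq E$. An index of $F_0\setminus L$ outside $E$ has $\theta<|x_i^\star|<3\theta$, and there are at most $3k$ such indices. So $F_0$ differs from $L$ in at most $4k$ indices. The loop adds at most $Dk$ more.

\emph{Part (c).} The vector $\xs_{L^c}$ has entries below $3\theta$. The vector $\xs_{L\setminus F_0}$ is $k$-sparse and has norm at most $2\theta\sqrt k+4R$. Each of them therefore has $\ell_2$ norm at most $12R$ and $\ell_1$ norm at most $12\sqrt kR$. It follows that
\[
\norm{\br_0}\le49R,\qquad\norm{\xs_{F_0^c}}_1\le24\sqrt kR .
\]

Let $U$ consist of $F_J$ and the indices of the $k\Lambda$ largest nonzero entries of $\xs$ outside $F_0$, or all of them if there are fewer. Then $|U|\le2K$ and $\norm{\xs_{U^c}}\le24R/\sqrt\Lambda$. Since $\nu\le R/\sqrt\Lambda$,
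\begin{equation}\label{eq:tail}
\norm{\bP_U^\perp\by}\le49R/\sqrt\Lambda .
\end{equation}
Put $\bar\br_t=(\bP_U-\bP_{F_t})\by$ and $\bg_t=\bA_U^\top\bar\br_t=\bA_U^\top\br_t$. Also put $I_J=U\setminus F_J$.

We claim that $\bg_t$ is concentrated on $I_t$. It vanishes on $F_t$, which settles the case $t=J$. For $t<J$, the set $V=U\setminus F_{t+1}$ has at most $2|I_t|/\Lambda$ elements. The choice of $I_t$ gives
\[
\norm{(\widetilde\bg_t)_V}\le\sqrt{2/\Lambda}\,\norm{(\widetilde\bg_t)_{I_t}} .
\]
Apply \eqref{eq:acc} on both sets, and use $\norm{\bA_{I_t}^\top\br_t}\le\sqrt2\norm{\br_t}$. For all $t\le J$ we obtain
\begin{equation}\label{eq:conc}
\norm{\bg_t-(\bg_t)_{I_t}}\le5\norm{\br_t}/\sqrt\Lambda\le245R/\sqrt\Lambda .
\end{equation}

For coefficients $c_t\ge0$ that depend only on $J$ and $q$, let
\[
\bv=\sum_{t=0}^Jc_t\bar\br_t,\qquad\bv'=\sum_{t=0}^J(-1)^tc_t\bar\br_t .
\]
The sets $I_t$ are disjoint. So by \eqref{eq:conc}, the norms of $\bA_U^\top\bv$ and $\bA_U^\top\bv'$ differ by at most $490R\sum_tc_t/\sqrt\Lambda$. Both $\bv$ and $\bv'$ lie in the range of $\bA_U$ and have norm at most $49R\sum_tc_t$. Assumption~\ref{ass} now gives, for $\Lambda$ large enough,
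\begin{equation}\label{eq:flip}
(1-q)^2\norm{\bv}^2-(1+q)^2\norm{\bv'}^2\le R^2 .
\end{equation}

Let $s_t$ and $s_t'$ be the partial sums of $c_t$ and $(-1)^tc_t$. The increments $\bar\br_t-\bar\br_{t+1}$ and the vector $\bar\br_J$ are mutually orthogonal, so
\[
\norm{\bv}^2=\sum_{t<J}s_t^2\norm{\bar\br_t-\bar\br_{t+1}}^2+s_J^2\norm{\bar\br_J}^2 ,
\]
and likewise for $\bv'$ with $s'_t$. Choose $c_0=1$ and $c_t=q^{-t}+q^t$ for $0<t<J$. Then for $t<J$,
\[
s_t=\frac{q^{-t}-q^{t+1}}{1-q},\qquad s'_t=(-1)^t\,\frac{q^{-t}+q^{t+1}}{1+q},
\]
and so $(1-q)^2s_t^2-(1+q)^2s_t'^2=-4q$. Choose $c_J=|s'_{J-1}|$. This makes $s'_J=0$, while $s_J\ge q^{1-J}$. Inequality \eqref{eq:flip} becomes
\[
(1-q)^2q^{2-2J}\norm{\bar\br_J}^2\le4q\norm{\bar\br_0}^2+R^2\le(70R)^2 .
\]
Thus $\norm{\bar\br_J}\le140\,q^{J-1}R$. Combining this with \eqref{eq:out} and \eqref{eq:tail} gives
\[
R(\bx')\le(1120\,q^{J-1}+401/\sqrt\Lambda)R\le\rho R
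\]
for $\Lambda$ large enough.

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}
In this appendix all columns are cut to their first $t$ rows. Let $\varphi$ be the standard Gaussian density. We use two Gaussian integrals. If $f,f'$ are centered Gaussian densities with covariances $\bI+\bm E$ and $\bI+\bm E'$, where $\bm E,\bm E'$ have operator norm below $1$, then
\begin{equation}\label{eq:g1}
\int ff'/\varphi=\det(\bI-\bm E\bm E')^{-1/2}.
\end{equation}
If $f$ is the density of $\mathcal N(\bm m,\bm\Sigma)$ with $\bm0\prec\bm\Sigma\prec2\bI$, then
\begin{equation}\label{eq:g2}
\int f^2/\varphi=\frac{\exp(\bm m^\top(2\bI-\bm\Sigma)^{-1}\bm m)}{\sqrt{\det\bm\Sigma\,\det(2\bI-\bm\Sigma)}} .
\end{equation}

For a mixture, $1+\chi^2$ is the mean of $\int ff'/\varphi$ over two independent draws of the mixing parameter. Total variation distance is at most $\sqrt{\chi^2}$. Let $V$ be the set of slots in which two independent draws select the same true candidate. Each slot lies in $V$ independently with probability $1/H$.

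\emph{The last level.} Let $\bm Y$ hold the candidate columns of level $n+1$. Then $\bm Y$ is standard Gaussian and $\bxi_{n+1}=\bm Y\bv$, where $\bv$ is $\bp_{n+1}$ placed at the true candidates.

To make this law nondegenerate, replace $\bxi_{n+1}$ by $\beta\bm Y\bv+\sqrt{1-\beta^2}\,\bg$, with $\beta<1$ and $\bg$ an independent standard Gaussian. By \eqref{eq:g1}, each row contributes $(1-\beta^2\langle\bv,\bv'\rangle)^{-1}$. Let $\beta\to1$ and use the weak lower semicontinuity of $\chi^2$. The divergence of $[\bxi_{n+1},\bm Y]$ from a standard Gaussian matrix satisfies
\[
1+\chi^2\le\E\,(1-|\langle\bv,\bv'\rangle|)^{-n}.
\]

Given $V$, the quantity $|\langle\bv,\bv'\rangle|$ is distributed as $ab$. Here $a=\norm{(\bp_{n+1})_V}$, and $b$ is the magnitude of one coordinate of an independent uniform unit vector in $\R^{8n}$. We have
\[
\frac1{1-ab}\le\frac{e^{ab}}{1-b^2}\le\frac{e^{a^2/4}}{(1-b^2)^2}.
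\]
A beta integral gives
\[
\E(1-b^2)^{-2n}=\prod_{j=2n}^{4n-1}\frac{j}{j-1/2}\le2 .
\]
Write a standard Gaussian vector in $\R^{8n}$ as its norm times $\bp_{n+1}$, and apply Jensen's inequality to the squared norm. This gives $\E e^{na^2/4}\le(15/16)^{-|V|/2}\le2^{|V|}$.

The conditional expectation is therefore at most $4^{|V|}$. This includes $V=\emptyset$, where it equals $1$. Hence
\[
\chi^2\le(1+3/H)^{8n}-1=O(w^{-3}).
\]
Given $\bxi_{n+1}$, the rest of $\bZ$ is independent of $\bm Y$. So at a cost of $O(w^{-3/2})$ in total variation, we may replace $\bm Y$ by an independent standard Gaussian matrix. If $t=n$, the proof is complete.

\emph{Levels $t+1,\dots,n$.} The vector $\bxi=\bxi_{t+1}$ is standard Gaussian, and $\norm{\bxi}^2\le4n$ except with probability $e^{-n/2}$. Condition on such a $\bxi$.

Let $\bm U$ be the matrix whose orthonormal columns are $\bp_{t+1},\dots,\bp_n$, each placed on its own slots. Row $l$ of the true columns has law $\mathcal N(\xi_l\bm m,\bm\Sigma)$, where $\bm m$ is the first column of $\bm U$ and
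\[
\bm\Sigma=\bI+\bm U(\bm\Omega-\bI)\bm U^\top .
\]
Here $\bm\Omega$ is the conditional covariance of one row of $(\bxi_j-\gamma\bxi_{j+1})_{t<j\le n}$.

Each of these variables has conditional variance at least $\gamma^2$ given the earlier ones. So every principal minor satisfies $\det\bm\Omega_I\ge\gamma^{2|I|}$. Also $\bm\Omega\preceq(1+\gamma)^2\bI$, so $2\bI-\bm\Omega\succeq\kappa\bI$ and $2\bI-\bm\Sigma\succeq\kappa\bI$.

For two draws, the columns selected by only one of them integrate out. Each row thus contributes \eqref{eq:g2} for the marginal $\mathcal N(\xi_l\bm m_V,\bm\Sigma_V)$.

Let $\theta_j$ be the fraction of the slots of level $j$ that lie in $V$, and let $\bm\Theta=\operatorname{diag}(\theta_j)$. Let $I$ be a random set that contains each $j$ independently with probability $\theta_j$. Sylvester's identity, linearity of the determinant in each row, and Jensen's inequality give
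\[
\det\bm\Sigma_V=\det(\bI-\bm\Theta+\bm\Theta\bm\Omega)=\E\det\bm\Omega_I\ge\gamma^{2|V|/k}.
\]
The same argument, with $2\bI-\bm\Omega$ in place of $\bm\Omega$, gives $\det(2\bI-\bm\Sigma_V)\ge\kappa^{|V|/k}$. Finally, $\norm{\bm m_V}^2\le|V|/k$.

The product of \eqref{eq:g2} over the $t\le n$ rows is therefore at most $\exp(C_2n|V|/k)\le w^{|V|/2}$. It follows that
\[
\chi^2\le(1+\sqrt w/H)^K-1=O(w^{-5/2}).
\]
Adding the three contributions $O(w^{-3/2})$, $e^{-n/2}$ and $O(w^{-5/4})$ proves the proposition.

\end{document}
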